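\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\hPn}{\hat{\mathbb{P}}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\An}{\mathcal{A}_n}
\newcommand{\convd}{\rightsquigarrow}
\newcommand{\convp}{\stackrel{p}{\to}}

\title{A Simple Proof that Sub-sampling with\\ Influence Functions is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted subsample can stand in for a large dataset if its inclusion
probabilities are well chosen. A theorem of Ting and Brochu states that
regularized probabilities proportional to a consistently estimated influence
function are asymptotically optimal for any Hadamard differentiable
functional. We give a short and complete proof. By taking integer and
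fractional parts, we write the data-dependent sampling weights as an exact
linear combination of three sequences, each of which is i.i.d.\ and
independent of the data. Estimating the design therefore calls for no
empirical process bounds of its own. The proof covers the degenerate cases
and needs less than uniform consistency of the pilot.
\end{abstract}

\section{Introduction}

When a dataset is too large to analyze in full, one can keep a random part of
it and reweight the points that were kept. The accuracy of the result depends
on the inclusion probabilities. Ting and Brochu \cite{TB} proposed taking them
proportional to the size of an estimated influence function, truncated to an
interval $[\alpha,1]$. Their theorem says that a consistent pilot is enough
for the plug-in estimator to attain the variance of the best design that could
be chosen with knowledge of the population.

For a design fixed in advance, the weighted points are i.i.d.\ and the limit
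theory is standard. An estimated design depends on all the data, through the
pilot and through a normalizing constant, and the theorem assumes no rate or
complexity bound for the pilot. Yet to linearize the estimator one must
control the weighted empirical process over an arbitrary Donsker class.

In this paper we remove this difficulty with an identity. Let
$W_i\in[0,1/\alpha]$ be the weight of the $i$th point. Add an independent
uniform variable $D_i$ to $\alpha W_i$, and split the sum into its integer
part $B_i$ and its fractional part $D_i'$. Then
\[
\alpha W_i=B_i+D_i'-D_i .
\]
Whatever the design, each of the three sequences on the right is i.i.d.\ and
independent of the data. The design affects only their joint law, and
tightness of a sum follows from tightness of its terms regardless of their
joint law.

A second observation disposes of the normalizing constant. Changing it moves
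all the probabilities in the same direction, so the $L_1$ distance between two
normalizations equals the difference of their expected sample sizes. The
constant itself never has to be studied.

\subsection{Related work}

The appendix of \cite{TB} (we refer throughout to the arXiv version) draws the
estimated and the optimal sample from the same uniform variables. We keep this
coupling as our last step. That appendix is a brief sketch and leaves two
points unproved. It takes the convergence of the inclusion probabilities for
granted, although this can fail (Section \ref{sec:zeros}). It also passes from
a bound on each weight to convergence of the whole process. Summing those
bounds loses a factor $\sqrt n$, while a variance calculation treats only one
function at a time.

The closest work we know that supplies the missing process-level argument is
Pasquazzi's theory of Poisson sampling \cite{Pas}. It uses a conditional
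Lindeberg theorem, total boundedness, and asymptotic equicontinuity, obtained
by symmetrization and contraction with specially constructed measurable
covers. Convergence of the design covariances is a hypothesis, which would
still have to be checked for a pilot design. In our proof the identity above
replaces the tightness argument, and the ordinary central limit theorem
replaces the conditional one. Han and Wellner \cite{HW} treat more general
designs through a multiplier inequality, and a recent comment \cite{Com}
reports counterexamples to some of their statements. We use nothing from these
papers. Optimal designs for empirical risk minimizers are analyzed in
\cite{WZW,KMT,WX} under regularity conditions on the loss.

The elementary ingredients have their own history. Adding uniform noise before
rounding is \emph{dithering}, and the fact that the rounding error becomes
uniform and independent of the signal goes back to Roberts \cite{Rob} and
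Schuchman \cite{Sch}. Mao, Wang and Wang \cite{MWW} give general existence
results for representing a variable as a sum of three or more dependent
uniforms. Deriving an $L_1$ bound from monotonicity and total mass is familiar
from Crandall and Tartar \cite{CT}. We have not seen dithering used to prove
tightness for data-dependent sampling weights.

\section{Influence functions and empirical processes}
\label{sec:setting}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ and empirical measure $\Pn$. We
write $\mu f=\int f\,d\mu$. We also write $\Pn$ for the average over $i\le n$
of a vector, identifying a function $f$ with the vector $(f(X_i))_{i\le n}$.
Probabilities of non-measurable events are outer probabilities.

The setting is that of \cite{TB}. The class $\F$ is $P$-Donsker, and $P$ and
the point masses $\delta_x$ are regarded as elements of $\ell^\infty(\F)$. The
real-valued functional $\phi$ is defined on a subset of $\ell^\infty(\F)$
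containing $P$ and the measures to be plugged in. It is \emph{Hadamard
differentiable} at $P$: there is a continuous linear map $\phi'$ on
$\ell^\infty(\F)$ such that
\begin{equation}\label{eq:had}
\frac{\phi(P+s_kh_k)-\phi(P)}{s_k}\to\phi'(h)
\end{equation}
whenever $s_k\downarrow0$, $h_k\to h$ and $P+s_kh_k$ lies in the domain. Its
\emph{influence function} $\psi(x)=\phi'(\delta_x-P)$ is measurable, with
$P\psi=0$ and $P\psi^2<\infty$. In \cite{TB} the derivative is integration
against $\psi$, so that in particular
\begin{equation}\label{eq:mass}
\phi'(P)=P\psi=0 .
\end{equation}

A sequence $H_n$ in $\ell^\infty(\F)$ is \emph{asymptotically tight} if for
every $\epsilon>0$ there is a compact set $K$ with
\[
\limsup_n\Pr\big(\operatorname{dist}(H_n,K)\ge\delta\big)\le\epsilon
\qquad\text{for all }\delta>0 .
\]
If $K$ and $K'$ are compact, so are $K+K'$ and $[-M,M]\cdot K$. Hence
asymptotic tightness is preserved by sums and by multiplication by $O_p(1)$
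scalars, under any dependence.

For $w\in\mathbb R^n$ put
\[
G_n(w)=\frac1{\sqrt n}\sum_{i=1}^nw_i(\delta_{X_i}-P).
\]
We quote one textbook result on empirical processes. It concerns weights that
are unrelated to the data.

\begin{fact}
For each $n$, let $T=(T_1,\dots,T_n)$ be i.i.d.\ from a fixed law with bounded
support, and independent of $(X_1,\dots,X_n)$. Then $G_n(T)$ is asymptotically
tight.
\end{fact}

Indeed, the multiplier central limit theorem \cite[Theorem 2.9.2]{VW} states
that $G_n(T-\E T)$ converges weakly to a tight $P$-Brownian bridge times the
standard deviation of $T_1$. The remaining term $G_n(\E T)$ is a multiple of
the empirical process.\footnote{The theorem is stated in \cite{VW} on the
canonical product space. Asymptotic tightness passes to any other realization,
because taking the preimage of a set under a measure-preserving map does not
increase its outer probability.}

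\section{Sampling design and estimation}

A sub-sampling method consists of an estimator, a target design, and a rule for
approximating that design from a pilot. We describe them in this order. The
regularization level $\alpha\in(0,1]$ is fixed throughout.

\subsection{Estimation from samples}

Let the $\sigma$-field $\An$ contain everything known before sampling,
including $X_1,\dots,X_n$ and the pilot. Let $U_1,\dots,U_n$ be i.i.d.\
uniform on $[0,1]$ and independent of $\An$. For an $\An$-measurable vector
$p\in[\alpha,1]^n$, Poisson sampling with inverse probability weighting gives
\begin{equation}\label{eq:weights}
W_i=\frac{1\{U_i\le p_i\}}{p_i},\qquad
\hPn(p)=\frac1n\sum_{i=1}^nW_i\delta_{X_i}.
\end{equation}
Given $\An$, the $W_i$ are independent, have mean $1$, and lie in
$[0,1/\alpha]$. The measure $\hPn(p)$ has total mass $\bar W=\Pn W$. If a
probability measure is wanted, one uses $\hPn(p)/\bar W$, defined arbitrarily
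when the sample is empty.

\subsection{Optimal design}
\label{sec:opt}

Fix $c\in[\alpha,1]$. The competing designs are the measures $Q$ of total mass
$c$ whose density $q=dQ/dP$ takes values in $[\alpha,1]$. The variance
associated with $Q$ is
\[
V^Q=\int\psi^2\Big(\frac{dP}{dQ}\Big)^2dQ=P(\psi^2/q).
\]
We recall the Lagrangian solution used in \cite{TB}, and add the case in which
no finite multiplier meets the budget. Put
\[
[u]=\min\{1,\max\{\alpha,u\}\},\qquad
\pi_t=\big[\,t|\psi|\,\big]\quad(t\ge0).
\]
The function $t\mapsto P\pi_t$ is continuous and starts at $\alpha\le c$, so
one of two cases occurs.

\begin{enumerate}
\item[(i)] \emph{$P\pi_\lambda=c$ for some $\lambda\ge0$.} Take
$\pi=\pi_\lambda$. The number $\pi(x)$ minimizes $\lambda^2\psi(x)^2/u+u$ over
$u\in[\alpha,1]$. Integrating gives
$\lambda^2P(\psi^2/\pi)+c\le\lambda^2V^Q+c$ for every $Q$. Thus $\pi$ is
optimal if $\lambda>0$. If $\lambda=0$, then $c=\alpha$ and there is only one
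design.

\item[(ii)] \emph{$P\pi_t<c$ for all $t$.} Letting $t\to\infty$ gives
$P(\psi\ne0)+\alpha P(\psi=0)\le c\le1$. So there is a design $\pi$ of mass
$c$ that equals $1$ on $\{\psi\ne0\}$ and is constant elsewhere. It is optimal
because $P(\psi^2/\pi)=P\psi^2\le V^Q$.
\end{enumerate}
In both cases $dQ_{opt}=\pi\,dP$ minimizes $V^Q$.

\subsection{Influence function estimation}

Let $\tilde\psi$ be a pilot estimate of $\psi$. It may depend on the data in
any way. Put $a_i=|\tilde\psi(X_i)|$, and let $m\in[\alpha n,n]$ be the
expected sample size. The \emph{estimated regularized probabilities} $\hat\pi$
are any $\An$-measurable solution of
\begin{equation}\label{eq:program}
\text{minimize }\sum_{i=1}^n\frac{a_i^2}{p_i}
\quad\text{over }p\in[\alpha,1]^n\text{ with }\sum_{i=1}^np_i=m .
\end{equation}
Section \ref{sec:opt}, applied to $\Pn$, $\tilde\psi$ and $m/n$, produces a
solution. In particular, the truncated proportional rule
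$\hat\pi_i=[\hat\lambda a_i]$ of \cite{TB} solves \eqref{eq:program} whenever
its sum is $m$. We measure the error of the pilot by
\[
\epsilon_n=\Pn|\tilde\psi-\psi|\le\sup_x|\tilde\psi(x)-\psi(x)| .
\]

\section{Examples}

The first example shows why $\epsilon_n$ is a useful measure of error. The
second shows why case (ii) needs attention. Neither is used in the proof.

\subsection{Linear least squares}

Let the observations be pairs $(x,y)$ with finite fourth moments, and suppose
$\Sigma=P(xx^T)$ is invertible. A linear combination $v^T\theta$ of the
coefficients $\theta=\Sigma^{-1}P(xy)$ is a smooth, scale-invariant function
of finitely many moments. It fits Section \ref{sec:setting} with $\F$ finite
and $\psi(x,y)=(y-x^T\theta)\,v^T\Sigma^{-1}x$. If the pilot substitutes
consistent estimates of $\Sigma$ and $\theta$, then $\tilde\psi-\psi$ is a
quadratic form in $(x,y)$ with $o_p(1)$ coefficients. Thus
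$\epsilon_n\convp0$, although a nonzero quadratic form is unbounded.

\subsection{An influence function with zeros}
\label{sec:zeros}

Let $P$ be uniform on four points, with $\psi=(1,-1,0,0)$, $\alpha=1/4$ and
$m/n\to3/4$. The pilots $(1,-1,\frac1n,\frac2n)$ and $(1,-1,\frac2n,\frac1n)$
are both uniformly consistent. Their inclusion probabilities tend to
$(1,1,\frac13,\frac23)$ and $(1,1,\frac23,\frac13)$ respectively. If the pilot
alternates between the two, $\hat\pi$ has no limit. We therefore prove
convergence of the probabilities only after weighting by $\psi^2$.

\section{Error analysis}

We now state the theorem of \cite{TB}, in the setting of Section
\ref{sec:setting}. The statement printed there omits the centering and
scaling, and the surrounding text uses both $\sqrt{n/c}$ and $\sqrt m$. The
factor that matches $V^Q$ is $\sqrt n$, as a mean under uniform sampling
shows. With the factor $\sqrt m$, the variance below is multiplied by $c$. The
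proof is in Appendix \ref{sec:proof}.

\begin{theorem}\label{thm:main}
Suppose that $m/n\to c$ and $\epsilon_n\convp0$. The latter holds in
particular if $\tilde\psi=\psi+o_p(1)$ in the uniform norm. Then
\[
\sqrt n\,\big(\phi(\hPn(\hat\pi))-\phi(P)\big)\convd
\mathrm{Normal}\big(0,V^{Q_{opt}}\big),
\qquad V^{Q_{opt}}=\min_QV^Q .
\]
The same limit holds for the normalized measure $\hPn(\hat\pi)/\bar W$, and in
that case \eqref{eq:mass} is not needed.
\end{theorem}

The proof applies unchanged to $\mathbb R^d$-valued functionals. One reads
$|\psi|$ as the Euclidean norm and $\psi^2$ as its square. The limit
covariance is then $P(\psi\psi^T/\pi)$, whose trace is minimal among the
competing designs.

\section{Conclusion}

The optimality of influence-based sampling rests on two separate facts. Under
every regularized Poisson design, however it depends on the data, the plug-in
estimator is asymptotically a weighted mean of influences. This follows from
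the integer and fractional part identity and requires nothing of the pilot.
Consistency of the pilot serves only to identify the limit of that mean, and
for this the ordering of the truncated designs is enough.

\appendix
\section{Proof}
\label{sec:proof}

There are three steps. We linearize the estimator, compare $\hat\pi$ with
$\pi$, and then couple the two samples.

\subsection{Linearization}

Let $p\in[\alpha,1]^n$ be any $\An$-measurable design, with weights $W$ as in
\eqref{eq:weights}. We show that
\begin{equation}\label{eq:linear}
\sqrt n\,\big(\phi(\hPn(p))-\phi(P)\big)=S_n(p)+o_p(1),
\qquad S_n(p)=\frac1{\sqrt n}\sum_{i=1}^nW_i\psi(X_i).
\end{equation}

On an extra product factor of the probability space, take $D_1,\dots,D_n$
i.i.d.\ uniform on $[0,1)$. Since $0\le\alpha W_i\le1$, we can write
\[
\alpha W_i+D_i=B_i+D_i',\qquad B_i\in\{0,1\},\quad D_i'\in[0,1).
\]
Given $\An$ and $W$, each $D_i'$ is a fixed shift of $D_i$ modulo $1$, so the
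$D_i'$ are i.i.d.\ uniform. Given $\An$, the $B_i$ are independent, and
\[
\Pr(B_i=1\mid\An)=\Pr(D_i\ge1-\alpha W_i\mid\An)=\E(\alpha W_i\mid\An)=\alpha .
\]
Thus each of $B$, $D'$ and $D$ is i.i.d.\ from a fixed bounded law and
independent of the data. By the Fact,
\[
G_n(W)=\alpha^{-1}\big(G_n(B)+G_n(D')-G_n(D)\big)
\]
is asymptotically tight. Since $n\,\E(\bar W-1)^2\le1/\alpha$, so is
\[
H_n=\sqrt n\,(\hPn(p)-P)=G_n(W)+\sqrt n\,(\bar W-1)P .
\]
By linearity and \eqref{eq:mass}, $\phi'(H_n)=S_n(p)$.

The rest is the usual delta method argument. Put
$r_n(h)=\sqrt n\,(\phi(P+h/\sqrt n)-\phi(P))-\phi'(h)$ wherever this is
defined. For a compact $K$ and $\eta>0$, there is $\delta>0$ such that
$|r_n(h)|\le\eta$ whenever $n>1/\delta$ and $\operatorname{dist}(h,K)<\delta$.
Otherwise compactness would give $n_k\uparrow\infty$ and $h_k\to h\in K$ with
$|r_{n_k}(h_k)|>\eta$, contradicting \eqref{eq:had}. Asymptotic tightness
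therefore gives $r_n(H_n)=o_p(1)$, which is \eqref{eq:linear}.

For the normalized measure, use instead $H_n=G_n(W)/\bar W$, where
$\bar W\convp1$. Since $S_n(p)=\phi'(G_n(W))=O_p(1)$, we get
$\phi'(H_n)=S_n(p)+o_p(1)$ without \eqref{eq:mass}. So \eqref{eq:linear} holds
for this measure too.

\subsection{The estimated probabilities}

We show that
\begin{equation}\label{eq:Delta}
\Delta_n=\Pn\big(\psi^2\,|\hat\pi-\pi|\big)\convp0 .
\end{equation}

Fix $t\ge0$ and put $b_i=[ta_i]$. The vector $b-\hat\pi$ cannot have entries
of both signs. For suppose that $\hat\pi_i<b_i$ and $\hat\pi_j>b_j$. Then
$\hat\pi_i<\min\{1,ta_i\}$ and $\hat\pi_j>\max\{\alpha,ta_j\}$, so $t>0$ and
$a_j/\hat\pi_j<1/t<a_i/\hat\pi_i$. Moving a little probability from $j$ to $i$
is then feasible in \eqref{eq:program}, and it changes the objective at the
rate $a_j^2/\hat\pi_j^2-a_i^2/\hat\pi_i^2<0$. This contradicts minimality.

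Taking positive and negative parts, it follows that
$\Pn(b-\hat\pi)_\pm=(\Pn b-m/n)_\pm$. Truncation is $1$-Lipschitz, so
$\Pn|b-\pi_t|\le t\epsilon_n\convp0$. With the law of large numbers this gives
\begin{equation}\label{eq:order}
\Pn(\pi_t-\hat\pi)_\pm\convp(P\pi_t-c)_\pm\qquad\text{for every }t\ge0 .
\end{equation}

Now fix $M>1$ and let $A=\{1/M\le|\psi|\le M\}$. Then
$\Pn(|\hat\pi-\pi|1_A)\convp0$. In case (i) this follows from \eqref{eq:order}
with $t=\lambda$, where both limits are zero. In case (ii) we have
$\pi=\pi_M=1$ on $A$, so $|\hat\pi-\pi|1_A\le(\pi_M-\hat\pi)_+$, and it
follows from \eqref{eq:order} with $t=M$, since $P\pi_M<c$. Hence
\[
\Delta_n\le M^2\,\Pn\big(|\hat\pi-\pi|1_A\big)+\Pn\big(\psi^21_{A^c}\big)
\convp P\big(\psi^21_{A^c}\big).
\]
The limit tends to $0$ as $M\to\infty$ by dominated convergence. This proves
\eqref{eq:Delta}.

\subsection{The limit distribution}

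As in \cite{TB}, use the same uniforms $U_i$ for the designs $\hat\pi$ and
$\pi$. For $u,v\in[\alpha,1]$,
\[
\E\Big(\frac{1\{U_i\le u\}}{u}-\frac{1\{U_i\le v\}}{v}\Big)^2
=\frac1u+\frac1v-\frac{2\min\{u,v\}}{uv}
=\frac{|u-v|}{uv}\le\frac{|u-v|}{\alpha^2}.
\]
Given $\An$, the summands of $S_n(\hat\pi)-S_n(\pi)$ are independent and
centered, so its conditional second moment is at most $\Delta_n/\alpha^2$. By
Chebyshev's inequality and \eqref{eq:Delta}, for every $\eta>0$,
\[
\Pr\big(|S_n(\hat\pi)-S_n(\pi)|>\eta\big)
\le\E\min\Big\{1,\frac{\Delta_n}{\alpha^2\eta^2}\Big\}\to0 .
\]
Finally, the terms $1\{U_i\le\pi(X_i)\}\,\psi(X_i)/\pi(X_i)$ of $S_n(\pi)$ are
i.i.d.\ with mean $P\psi=0$ and variance $P(\psi^2/\pi)=V^{Q_{opt}}$. The
central limit theorem and \eqref{eq:linear} with $p=\hat\pi$ prove Theorem
\ref{thm:main}. \qed

\end{document}
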